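# A Two-Key Proof of the Gas Estimation Impossibility for Parallel Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a blockchain runs transactions in parallel, the delay caused by one transaction depends on the others in its block. Users, however, want to know their gas consumption beforehand. Acilan, Constantinescu, Heimbach and Wattenhofer (AFT 2025) made this conflict precise for lock-based execution with optimal scheduling on at least two threads. If gas is independent of the block, then it cannot be monotone in the block's makespan unless it is constant, and it cannot always add up to that makespan.

We give a simpler proof, in which both conclusions follow from one pair of equally long transactions on different storage keys. The proof also needs less. Two storage keys suffice in place of infinitely many, and the scheduler only has to execute such a pair optimally.

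**Keywords:** blockchain, gas computation mechanism, parallel execution

## 1 Introduction

Parallel execution changes what it means for a transaction to be expensive. A long transaction may add nothing to the execution time of a block if it runs beside other work. A short one may delay the whole block if it needs a busy *storage key*, i.e., an item of the shared state.

Acilan et al. [1] study this issue through *gas computation mechanisms* (GCMs), which decide how much gas each transaction in a block consumes. Their main theorem says that *Easy Gas Estimation* (gas does not depend on the block) rules out two other goals. The first is *Scheduling Monotonicity* (a transaction causing a greater delay consumes at least as much gas), which survives only for constant mechanisms. The second is *Efficiency* (a block's total gas equals its execution time). This theorem divides their proposals into two classes.

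Their proof is already short, and it is the only one we know. It has three stages. It first shows that two transactions consume equal gas if neither key set contains the other. It then connects two arbitrary transactions through a third, placed on a key that neither uses. Finally, it treats Efficiency with a separate example.

**Our Contributions.**

- We prove the full theorem from a single pair of auxiliary transactions (Theorem 1). We need no comparison of key sets, no intermediate claim and no unused key.
- The same proof covers every universe of at least two keys, finite or infinite, and every scheduler that is optimal on pairs of equally long transactions with distinct single keys.
- We check that the theorem fails with one key or one thread, and that our two applications of Scheduling Monotonicity cannot in general be replaced by one (Lemmas 2 and 3).

## 2 Model

We use the model of [1], except that the set $\mathcal K$ of storage keys need not be infinite.

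**Definition (Transaction).** A transaction $x$ has an execution time $t(x)>0$ and a non-empty key set $K(x)\subseteq\mathcal K$. We abbreviate this as $x\simeq(t(x),K(x))$.

As in [1], a transaction with tuple $(L,\{k\})$ is available for every time $L>0$ and key $k$. Distinct transactions may share a tuple. A *block* is a finite set of transactions.

**Definition (Scheduler).** A scheduler for $n$ threads gives each transaction $x$ of a block $T$ an uninterrupted time slot of length $t(x)$ on one thread. Two slots must not overlap if they are on the same thread or if their transactions share a key. The *makespan* $v(T)$ is the time taken by the resulting schedule.

For every scheduler, therefore, $v(\{x\})\ge t(x)$, and $v(\{x,y\})\ge t(x)+t(y)$ whenever $x$ and $y$ are distinct and share a key. We ask for just one further condition:

> **(P)** *Parallel pairs:* if $a\simeq(L,\{k\})$ and $b\simeq(L,\{k'\})$ with $k\ne k'$, then $v(\{a,b\})=L$.

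The theorem in [1] concerns the makespan-minimizing scheduler on $n\ge2$ threads, and the proof of its first part covers any scheduler that is optimal on two transactions. All of these satisfy (P), since $a$ and $b$ can start together.

**Definition (GCM).** A gas computation mechanism assigns a number $\mathsf{gas}_T(x)$ to each block $T$ and each $x\in T$. It is *constant* if this number is the same for all $T$ and $x$.

## 3 GCM Properties

The theorem involves three properties, all introduced in [1]. The first two tie gas to execution time, for individual transactions and for whole blocks respectively.

**Property 1 (Scheduling Monotonicity).** For every block $T$, possibly empty, and all transactions $x,y\notin T$,
$$
v(T\cup\{x\})<v(T\cup\{y\})\quad\Longrightarrow\quad \mathsf{gas}_{T\cup\{x\}}(x)\le \mathsf{gas}_{T\cup\{y\}}(y).
$$
The *strict* version has a strict inequality in the conclusion.

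**Property 2 (Efficiency).** For every block $T$, we have $\sum_{x\in T}\mathsf{gas}_T(x)=v(T)$.

The third lets a user compute gas without seeing the block.

**Property 3 (Easy Gas Estimation).** For every transaction $x$, the value $\mathsf{gas}_T(x)$ is the same for all blocks $T$ containing $x$.

The idea of the proof is as follows. In an empty block, a sufficiently long transaction $b$ causes more delay than a given $x$. Beside an equally long transaction on another key, $b$ causes no delay at all, and hence less than any $y$ that needs that key. So the gas of $b$ lies between that of $x$ and that of $y$.

**Theorem 1** (Acilan et al. [1], with weaker hypotheses). *Suppose that $|\mathcal K|\ge2$ and that the scheduler satisfies (P). Consider a GCM with Easy Gas Estimation.*

1. *If it satisfies Scheduling Monotonicity, then it is constant.*
2. *It does not satisfy Efficiency.*

**Proof.** Write $g(x)$ for the gas of $x$ in any block. Let $x,y$ be arbitrary transactions. Choose a key $k\in K(y)$, any other key $k'$, and a time $L>\max\{v(\{x\}),t(y)\}$. Take
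$$
a\simeq(L,\{k\}),\qquad b\simeq(L,\{k'\}).
$$

1. The transactions $a$ and $y$ share a key, and they are distinct because $L>t(y)$. Together with (P), this gives
$$
v(\{x\})<L\le v(\{b\})\qquad\text{and}\qquad v(\{a,b\})=L<v(\{a,y\}).
$$
Scheduling Monotonicity, applied with $T=\varnothing$ and then with $T=\{a\}$, yields $g(x)\le g(b)\le g(y)$. As $x$ and $y$ were arbitrary, $g$ is constant.

2. Efficiency would give $L=v(\{a,b\})=g(a)+g(b)=v(\{a\})+v(\{b\})\ge2L$, which is false. ∎

The key $k'$ is allowed to belong to $K(x)$ or $K(y)$, because $b$ is never scheduled together with $x$ or $y$. The proof also excludes strict Scheduling Monotonicity under the same hypotheses: taking $y=x$ would give $g(x)<g(b)<g(x)$.

## 4 Analysis of the Proof

Nothing in this section is needed for Theorem 1.

### 4.1 Comparison with the Original Argument

Two of our ingredients come from [1]. One is the *blocker*: a long transaction on a key of $y$, which forces $y$ to delay the block. This is the role of $a$. The other is the violation of Efficiency by two equally long transactions on different keys. Our second part is their example, with length $L$ in place of $1$.

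The difference lies in the intermediate transaction $b$. In [1], it has unit length and is compared with both $x$ and $y$ by means of blockers. Each comparison needs its own blocker, and the intermediate transaction needs a key outside $K(x)\cup K(y)$.

We instead make $b$ as long as the blocker $a$. The comparison with $x$ then takes place in the empty block, where keys play no role. This removes one blocker, the unused key and the stage about incomparable key sets. It also turns $\{a,b\}$ into the example for Efficiency. Table 1 summarizes the changes.

| | Proof in [1] | This proof |
|---|---|---|
| Intermediate claim | equal gas for incomparable key sets | none |
| Key outside $K(x)\cup K(y)$ | required | not required |
| Auxiliary transactions for $g(x)\le g(y)$ | 3 | 2 |
| Pairs run in parallel for $g(x)\le g(y)$ | 2 | 1 |
| Uses of Property 1 for $g(x)\le g(y)$ | 2 | 2 |
| Example for Efficiency | a separate pair | the same pair |

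*Table 1: The two proofs. The counts for [1] include only the steps needed for one inequality.*

### 4.2 Limits to Further Simplification

We first check that neither the second key nor condition (P) can simply be dropped.

**Lemma 2.** *If $|\mathcal K|=1$ or $n=1$, then under the optimal scheduler the non-constant GCM $\mathsf{gas}_T(x)=t(x)$ satisfies Properties 1, 2 and 3.*

**Proof.** No two transactions can overlap, so $v(T)=\sum_{x\in T}t(x)$, which is Efficiency. The premise of Scheduling Monotonicity becomes $t(x)<t(y)$, which implies its conclusion. Easy Gas Estimation holds by definition. ∎

For the optimal scheduler, the impossibility thus holds exactly when there are at least two keys and at least two threads.

Next, a single application of Scheduling Monotonicity cannot give $g(x)\le g(y)$ for all pairs, since its premise may fail in every block.

**Lemma 3.** *Suppose that $t(y)\le t(x)$ and $K(y)\subseteq K(x)$. Under the optimal scheduler, $v(T\cup\{y\})\le v(T\cup\{x\})$ for every block $T$ containing neither $x$ nor $y$.*

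**Proof.** In an optimal schedule for $T\cup\{x\}$, run $y$ inside the slot of $x$ instead of $x$. The result is a valid schedule for $T\cup\{y\}$ that takes no longer. ∎

## 5 Related Work

### 5.1 Transaction Fee Mechanisms

Roughgarden [3] developed a framework for the incentive analysis of transaction fee mechanisms. Chung and Shi [2] proved that, with finite block size, no non-trivial mechanism is both incentive compatible for users and resistant to miner–user collusion. These works concern transaction selection and payments. Theorem 1 concerns how gas is measured and involves no bids.

### 5.2 Parallel Execution

The closest work is that of Acilan et al. [1], to whom the model, the three properties and the impossibility theorem are due. The theorem appears in their Section 3. It is Theorem 3.4 in an earlier arXiv version, where storage keys are called resources and Property 1 is called Scheduling Sensitivity.

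Wadhwa et al. [4] extend the GCM framework to transactions with uncertain accesses and to parties who insert fake transactions. They show that resistance to such insertions conflicts with Efficiency, which is a different incompatibility from the two proved here.

## 6 Conclusion

Both parts of the impossibility theorem of Acilan et al. follow from one fact: two equally long transactions on different keys take no longer together than either takes alone. Under optimal scheduling, this already happens with two keys and two threads, and the theorem fails with fewer of either.
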